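\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Low-Order Models of Gaussian Process Priors in the BIBO Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian process with stable mean is a prior on BIBO stable systems exactly when its kernel is diagonally square root integrable (DSRI). We ask when it is a prior on systems of nearly low order. Consider a scalar discrete-time Gaussian impulse response with stable mean and an arbitrary DSRI kernel. Let $e_n$ be its expected $\ell^1$ distance from the stable systems of order $n$, with the poles optimized for each realization. We prove that a kernel of rank $O(n\log 2n)$ can be subtracted from the covariance so that the square roots of the remaining variances sum to $O(e_n)$. The constants are universal, the rank is optimal up to the logarithm, and the result also holds in continuous time. We then prove that, for $0<\eta\le1$, one deterministic set of $(2n/\eta)^{O(1/\eta)}$ poles gives expected error at most $(1+\eta)e_n$. Finally, $O(n)$ deterministic poles give expected error $O(\sum_{j\ge n}e_j)$. Thus a Gaussian prior can express low order only by fixing in advance a moderate number of directions and poles.
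\end{abstract}

\noindent\textbf{Keywords:} system identification; kernel-based methods; DSRI kernels; Gaussian processes; model reduction

\section{Introduction}

Kernel-based identification treats an unknown impulse response as a Gaussian process and places the prior knowledge in its covariance \cite{PD10,Survey14}. What can be expressed in this way depends on how properties of the kernel correspond to properties of the sample paths. For BIBO stability the correspondence is known. Chiuso and Pillonetto showed that the DSRI condition is sufficient \cite{CP19}, and Khosravi and Smith showed that it is necessary \cite{KS23}. Pillonetto and Bisiacco recently characterized the covariances of stable priors that need not be Gaussian \cite{PB26}.

After stability, the most common prior knowledge is that a model of low order describes the system well, although its poles are unknown. Parametric identification is built on this knowledge, and several kernel designs aim to capture it. These include Hankel-based kernels \cite{PCP17}, kernels built from orthonormal basis functions \cite{DPT18,HVW05}, and sparse combinations of simple kernels \cite{KYIPS20}. In such designs, the poles or Hankel subspaces are hyperparameters estimated from data. One may wonder whether this is necessary. Could a single kernel have sample paths that are close to low-order systems, with poles that vary widely between realizations?

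The available approximation results do not settle this question. Hankel singular values bound the BIBO reduction error of a given system from both sides, but the bounds differ by a factor that grows with the order \cite{GCP88}. Lower bounds for rational approximation of a given function in $H^2$ appear in \cite{BCQ15}. Nonlinear and linear approximation of random functions have been compared for particular processes, using wavelets \cite{CD97} and free-knot splines \cite{CMR07}. Free poles do save parameters when interpolating independent Gaussian data \cite{BBK25}. We know of no earlier comparison for arbitrary kernels in the BIBO norm.

This work answers the question in the negative, in a quantitative form. Theorem~\ref{thm:rank} shows that the DSRI functional, evaluated after removing $O(n\log 2n)$ directions from the kernel, bounds from below the error of every order-$n$ model, up to a universal constant. The necessity of the DSRI condition corresponds to order zero. Theorem~\ref{thm:poles} shows that polynomially many poles, chosen from the prior alone, come within any fixed factor $1+\eta$ of the error of $n$ poles chosen for each realization. Theorem~\ref{thm:hankel} determines the Hankel singular value profile of the sample paths and gives a bound with linearly many fixed poles. No decay rate, smoothness or stationarity of the kernel is assumed. All proofs are in the appendix.

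\section{Notation and Preliminaries}

Time runs over $\mathbb Z_+=\{0,1,\dots\}$ unless stated otherwise, and $\D$ is the open unit disc. Distances are taken in $\ell^1$, whose norm is the BIBO gain. The letters $C$ and $c$ denote positive universal constants. Kernels are real and positive semidefinite, and $K'\preceq K$ means that $K-K'$ is a kernel. A kernel is DSRI when
\[
\M(K):=\sum_{t\ge0}K(t,t)^{1/2}<\infty .
\]

Let $\R_n$ be the set of sequences $r_t=uA^tv$, where $A\in\mathbb C^{n\times n}$ has spectral radius below one and $u,v$ are a row and a column vector. Then $\R_n+\R_{n'}\subseteq\R_{n+n'}$. For a finite multiset $\Pol\subset\D$, let $V_\Pol$ be the null space of $\prod_{a\in\Pol}(Z-a)$, where $(Zx)_t=x_{t+1}$. This is the linear space of models with poles in $\Pol$, and $\R_n=\bigcup_{|\Pol|=n}V_\Pol$. The first-order response of unit gain is
\[
\kappa_a:=\big((1-|a|)a^t\big)_{t\ge0},\qquad a\in\D .
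\]

The Hankel operator of $x\in\ell^1$ is $\Gamma_x=(x_{i+j})_{i,j\ge0}$. We write $s_1\ge s_2\ge\cdots$ for singular values, and $\|\cdot\|_*$ and $\|\cdot\|_{\HS}$ for the nuclear and Hilbert--Schmidt norms. If $x\in\R_n$, then $\rank\Gamma_x\le n$. Moreover,
\begin{equation}\label{eq:norms}
\|\Gamma_x\|\le\sup_{z\in\D}\Big|\sum_t x_tz^t\Big|\le\|x\|_1\le2\|\Gamma_x\|_* .
\end{equation}
The last inequality follows by summing two adjacent diagonals. It also holds for sequences with values in a Hilbert space.

\section{Reduction Errors and Residual Kernels}

From now on, $g\sim\GP(m,K)$ is real, $m\in\ell^1$, and $K$ is DSRI. The last assumption loses nothing: otherwise $g$ is almost surely at infinite distance from every stable model \cite{KS23}.

\begin{definition}
The \emph{free-pole error} and the \emph{fixed-pole error} of order $n$ are
\[
e_n:=\E\dist(g,\R_n),\qquad f_n:=\inf_{|\Pol|\le n}\E\dist(g,V_\Pol),
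\]
where $\Pol$ is deterministic and closed under conjugation.
\end{definition}

Clearly $e_n\le f_n$. The error $e_n$ is that of an oracle that sees the whole realization, so it bounds from below the Bayes risk of every estimator that returns a stable model of order $n$. Allowing complex models can only decrease $e_n$, and $V_\Pol$ is closed under taking real parts when $\Pol=\overline\Pol$. Our inequalities for $e_n$ and $f_n$ in Theorems~\ref{thm:rank}, \ref{thm:poles} and~\ref{thm:hankel} therefore remain true for real models.

\begin{definition}
The \emph{residual DSRI value} of rank $N$ is
\[
\M_N(K):=\inf\{\M(K-K_1):\ K_1\text{ is a kernel},\ K_1\preceq K,\ \rank K_1\le N\}.
\]
\end{definition}

Write $K(s,t)=\langle\phi_s,\phi_t\rangle$ with $\phi_t$ in a Hilbert space. Every kernel $K_1\preceq K$ has the form $\langle A\phi_s,\phi_t\rangle$ with $0\preceq A\preceq I$ and $\rank A=\rank K_1$. Replacing $A$ by the projection onto its range gives
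\begin{equation}\label{eq:proj}
\M_N(K)=\inf_{P}\sum_t\|(I-P)\phi_t\|,
\end{equation}
where $P$ ranges over orthogonal projections of rank at most $N$. Hence $\sqrt{2/\pi}\,\M_N(K)$ is the least expected BIBO error of the posterior mean after $N$ noise-free linear measurements of $g$.

\section{Low-Order Sample Paths and DSRI Kernels}

At order zero we have $\M(K)\le\sqrt{\pi/2}\,e_0$. The main theorem extends this inequality to every order.

\begin{theorem}\label{thm:rank}
There is a universal constant $C$ such that, for every $m\in\ell^1$, every DSRI kernel $K$ and every $n\ge1$,
\begin{equation}\label{eq:main}
\M_{Cn\log 2n}(K)\le C\,e_n .
\end{equation}
\end{theorem}

In words, $O(n\log2n)$ linear measurements, selected before the system is drawn, determine it as accurately as its best order-$n$ model, up to a constant factor. The rank cannot be taken below $n$. Indeed, if $g_0,\dots,g_{n-1}$ are independent standard Gaussians and the other coefficients vanish, then $e_n=0$ and $\M_{n-1}(K)=1$.

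The constant in \eqref{eq:main} does not depend on the memory length of the prior or on the ratio $\M(K)/e_n$. This permits a passage to continuous time. There, $\R_n$ consists of the functions $ue^{At}v$ with $A$ a Hurwitz matrix of size $n$, and sums over time become integrals.

\begin{corollary}\label{cor:ct}
Inequality \eqref{eq:main} also holds for every measurable Gaussian process on $\mathbb R_+$ with integrable mean and DSRI kernel.
\end{corollary}

The next corollary applies these results to two familiar kernels.

\begin{corollary}\label{cor:examples}
Let $m=0$.\\
\emph{i)} For the diagonal kernel with $K(t,t)=(1+t)^{-2\beta}$ and $\beta>1$,
\[
c_\beta\,(n\log2n)^{1-\beta}\le e_n\le f_n\le C_\beta\,n^{1-\beta}.
\]
\emph{ii)} For the continuous-time tuned/correlated kernel $\alpha^{\max(s,t)}$ with $0<\alpha<1$,
\[
e_n\ge c_\alpha\,(n\log 2n)^{-1/2}.
\]
\end{corollary}

In the first case, optimal model reduction improves on plain truncation by at most a power of $\log 2n$. In the second, the reduction error decays no faster than a power of the order, although the variance decays exponentially in time.

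We can also make precise the difficulty of expressing that a system has one pole at an unknown location.

\begin{corollary}\label{cor:lags}
Let $a_j=1-16^{-3j}$ for $j=1,\dots,J$.\\
\emph{i)} Every subspace $V\subset\ell^1$ of dimension at most $J/2$ satisfies $J^{-1}\sum_j\dist(\kappa_{a_j},V)\ge1/4$.\\
\emph{ii)} If the unit ball of the reproducing kernel Hilbert space of $K$ contains every $\kappa_{a_j}$, then $e_n\ge c$ whenever $n\log2n\le cJ$.
\end{corollary}

By part ii), a Gaussian prior that accommodates all these first-order systems must produce realizations of order at least about $J/\log J$. Part i) shows that Gaussianity is essential. The uniform distribution on the $\kappa_{a_j}$ has $e_1=0$, yet it is far from every subspace of dimension $J/2$.

\section{Free Poles and Fixed Poles}

Theorem~\ref{thm:rank} yields a fixed subspace, but its elements need not have low order. The following theorem fixes the poles themselves, with almost no loss of accuracy.

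\begin{theorem}\label{thm:poles}
There is a universal constant $C$ such that, for every $m\in\ell^1$, every DSRI kernel $K$, every $n\ge1$ and every $\eta\in(0,1]$,
\[
f_N\le(1+\eta)\,e_n\qquad\text{whenever }N\ge(2n/\eta)^{C/\eta}.
\]
\end{theorem}

With $\eta=1$, this reads $f_{(2n)^C}\le2e_n\le2f_n$ for an integer $C$. Hence a family of stable Gaussian priors admits models of polynomial order at a given accuracy if and only if it admits fixed-pole models of polynomial order, up to a factor two in the accuracy. The coefficients of the fixed-pole model may depend nonlinearly on $g$. We have not optimized the exponent.

Under a linear model with Gaussian noise, the posterior is again a Gaussian process. If its mean is stable, the theorem applies to it as well, so posterior realizations also share a common set of poles in this sense.

\section{Hankel Singular Values of Sample Paths}

For exponentially decaying errors, a polynomial increase in order is a large loss. A different argument covers this regime. Define the averaged Gramian
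\[
W:=\E\,\Gamma_g^*\Gamma_g,\qquad W(i,j)=\sum_{t\ge0}\big(K(t+i,t+j)+m_{t+i}m_{t+j}\big).
\]
It is compact, since $\Gamma_g$ is compact and $\E\|g\|_1^2<\infty$. Let $w_1\ge w_2\ge\cdots$ be the square roots of its eigenvalues.

\begin{theorem}\label{thm:hankel}
Let $m\in\ell^1$ and let $K$ be DSRI. The following inequalities hold in $[0,\infty]$.\\
\emph{i)} For every $\tau>0$,
\[
\E\sum_j\min\{s_j(\Gamma_g),\tau\}\le\sum_j\min\{w_j,\tau\}\le60\,\E\sum_j\min\{s_j(\Gamma_g),\tau\}.
\]
\emph{ii)} For every $n\ge1$,
\[
f_{240n}\le480\,\E\sum_{j>n}s_j(\Gamma_g)\le480\sum_{j\ge n}e_j .
\]
\end{theorem}

Part i) reads the Hankel singular value profile of the sample paths from one deterministic matrix. It is related to Flanders' theorem on spaces of matrices of bounded rank \cite{Fl62} and to the noncommutative Khintchine inequalities \cite{LPP91,PR17}, and we prove it directly.

\begin{corollary}\label{cor:rates}
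Fix $\beta\in(0,1]$. If one of the sequences $(e_n)$, $(f_n)$ and $(w_n)$ is $O(\exp(-bn^\beta))$ for some $b>0$, then so are the other two, possibly with another $b$.
\end{corollary}

\section{Conclusion}

The DSRI functional controls the order of Gaussian sample paths as well as their stability. If the realizations are close to systems of order $n$ in expected BIBO norm, then the kernel is close to one of rank $O(n\log2n)$, and polynomially many deterministic poles achieve nearly the same error. Uncertainty over a much larger set of essentially different poles must therefore be carried by hyperparameters or by another non-Gaussian mechanism. We have not determined whether the logarithm in Theorem~\ref{thm:rank} is needed, or whether nearly linearly many fixed poles give error $O(e_n)$.

\appendix
\section{Appendix}

\subsection{Known Results Used in the Proofs}

\begin{itemize}
\item[(F1)] \emph{Anderson's inequality and concentration} \cite{Bo98}. For a centered Gaussian vector $h$, a seminorm and a fixed $y$, we have $\Prob[\|h-y\|\le u]\le\Prob[\|h\|\le u]$. If $\xi$ is standard Gaussian and $F$ is $\ell$-Lipschitz, then $\Prob[F(\xi)\le\E F(\xi)-u]\le\exp(-u^2/2\ell^2)$ for $u>0$.

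\item[(F2)] \emph{Hypercontractivity} \cite{Ne73}. Let $h,\tilde h$ be independent copies of a Gaussian process with mean $\mu$, and let $h'=\mu+\varrho(h-\mu)+\sqrt{1-\varrho^2}(\tilde h-\mu)$ with $0<\varrho<1$. For bounded measurable $F$ and $q=1+\varrho^2$,
\[
\E\big|\E[F(h')\mid h]\big|^2\le\big(\E|F(h)|^q\big)^{2/q}.
\]

\item[(F3)] \emph{The three-gap theorem} \cite{Sl67}. For irrational $\theta$, the gaps between consecutive integers $t$ with $\theta t \bmod 1$ in a given half-open arc take at most three values.

\item[(F4)] \emph{The Adamyan--Arov--Krein theorem}, in Treil's vector form \cite[Ch.~4]{Pe03}. Let $\Gamma:\ell^2\to\ell^2(\mathcal H)$ be a bounded Hankel operator with entries in a separable Hilbert space $\mathcal H$. There is a Hankel operator $\Gamma'$ of rank at most $N$ with $\|\Gamma-\Gamma'\|=s_{N+1}(\Gamma)$. By Beurling's theorem, $\ker\Gamma'$ is the range of the isometry $B(S)$, where $S$ is the forward shift and $B$ is a Blaschke product of degree at most $N$.
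\end{itemize}

\subsection{Gaussian Components and First-Order Expansions}

\begin{lemma}\label{lem:comp}
If $K'\preceq K$ and $h\sim\GP(0,K')$, then $\E\dist(h,\R_{2n})\le e_n$. Moreover, $\dist(m,\R_{3n})\le2e_n$.
\end{lemma}
\begin{proof}
Let $y\sim\GP(m,K-K')$ be independent of $h$. Both $y+h$ and $y-h$ have the law of $g$, and $h$ is half their difference. For the second claim, write $m=g-(g-m)$ and use the first claim with $K'=K$.
\end{proof}

The coefficients in a partial fraction expansion can be arbitrarily large. The next lemma bounds them after a small perturbation. It uses a Frostman shift and the associated Crofoot transform \cite{Cr94}.

\begin{lemma}\label{lem:atoms}
Let $r\in\R_n$ and $0<\delta\le1$. There are $a_1,\dots,a_n\in\D$ and $\gamma_1,\dots,\gamma_n\in\mathbb C$ such that
\[
\Big\|r-\sum_j\gamma_j\kappa_{a_j}\Big\|_1\le\delta\|r\|_1,\qquad|\gamma_j|\le64n^2\|r\|_1/\delta .
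\]
\end{lemma}
\begin{proof}
Assume $\|r\|_1=1$. Write $R(z)=\sum_tr_tz^t=p(z)/q(z)$, where $\deg p<n$ and $q=\prod_{j\le n}(1-\bar b_jz)$ with $b_j\in\D$. Put $q^\sharp=\prod_j(z-b_j)$, $\Theta=q^\sharp/q$ and $s=\delta/(8n)$.

The Blaschke product $\Theta$ has $n-1$ critical points in $\D$. So one of the $n$ disjoint open discs with centers $js/n$, $1\le j\le n$, and radius $s/(2n)$ contains no critical value. Let $\alpha$ be its center. The equation $\Theta=\alpha$ has distinct roots $z_1,\dots,z_n\in\D$, and $\Theta$ has an inverse branch on that disc through each root. The Schwarz--Pick lemma for this branch gives
\begin{equation}\label{eq:pick}
|\Theta'(z_j)|\ge\frac{s}{2n(1-|z_j|^2)}\ge\frac{s}{4n(1-|z_j|)} .
\end{equation}

Let $\tilde R=R/(1-\alpha\Theta)=p/(q-\alpha q^\sharp)$. The denominator is a nonzero multiple of $\prod_j(1-\bar z_jz)$, so $\tilde R=\sum_j\beta_j/(1-\bar z_jz)$. Also $\|\tilde R\|_\infty\le2$ and $\|R-\tilde R\|_\infty\le2s$. The difference has order at most $2n$, so by \eqref{eq:norms} its coefficient sequence has $\ell^1$ norm at most $8ns=\delta$.

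To bound $\beta_j$, consider the analytic function
\[
\psi_j(z)=\frac{\Theta(z)-\alpha}{1-\alpha\Theta(z)}\cdot\frac{1-|z_j|^2}{(z-z_j)(1-\bar z_jz)} .
\]
It has $H^1$ norm one, vanishes at $z_i$ for $i\ne j$, and equals $\Theta'(z_j)/(1-\alpha^2)$ at $z_j$. Its $H^2$ inner product with $\tilde R$ gives $|\beta_j\Theta'(z_j)|\le2$. By \eqref{eq:pick}, $|\beta_j|\le8n(1-|z_j|)/s$. Take $a_j=\bar z_j$ and $\gamma_j=\beta_j/(1-|z_j|)$.
\end{proof}

For an integer $L\ge2$, define the \emph{blocks}
\[
I_k=\{t:\ L^k\le t+1<L^{k+1}\},\qquad k\ge0,
\]
and put $I_{-1}=\emptyset$. The \emph{level} of $a\in\D$ is the integer $k$ with $L^k\le(1-|a|)^{-1}<L^{k+1}$. For such $a$,
\begin{equation}\label{eq:local}
\sum_{t\notin I_{k-1}\cup I_k\cup I_{k+1}}|\kappa_a(t)|\le\frac2L .
\end{equation}
Indeed, the earlier times contribute at most $L^{k-1}L^{-k}$. The later times contribute $|a|^{L^{k+2}-1}\le e^{1-L}\le1/L$.

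\subsection{A Lower Bound for Flat Gaussian Processes}

The next lemma treats processes that have no dominant direction. The difficulty is that $\R_n$ contains arbitrarily many well separated elements of unit norm. We bound its size only after restricting time to a random set with arithmetic structure. Sums involving $1/\sigma_t$ omit the times with $\sigma_t=0$.

\begin{lemma}\label{lem:flat}
There is a universal constant $C_0$ with the following property. Let $b_t\in\mathbb R^d$ and $\sigma_t=\|b_t\|$ satisfy
\begin{equation}\label{eq:flat}
\sum_t\sigma_t=1,\qquad\sum_t\frac{b_tb_t^\top}{\sigma_t}\preceq\frac1NI,\qquad N\ge C_0\,n\log2n .
\end{equation}
If $\xi$ is standard Gaussian and $h_t=\langle b_t,\xi\rangle$, then $\E\dist(h,\R_n)\ge c_0:=10^{-4}$.
\end{lemma}

\begin{proof}
We may assume $N=C_0n\log2n$. Suppose that $\E\dist(h,\R_n)<c_0$.

\emph{Step 1: reduction to one block.}
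With probability at least $3/4$, we have $\|h\|_1\le8$ and $\dist(h,\R_n)<8c_0$. On this event choose $r\in\R_n$ with $\|h-r\|_1<8c_0$, so that $\|r\|_1\le9$. Lemma~\ref{lem:atoms} with $\delta=c_0$ replaces $r$ by $n$ terms $\gamma_j\kappa_{a_j}$ with $|\gamma_j|\le A:=576n^2/c_0$, at a cost of $9c_0$. Put $L=\lceil2nA/c_0\rceil$ and set each term to zero outside its three blocks. By \eqref{eq:local}, this costs at most $c_0$.

Let $F_k(\nu)$ be the compact set of sequences
\[
\Big(\sum_{j\le\nu}\beta_ja_j^t\Big)_{t\in I_k},\qquad|a_j|\le1,\quad|\beta_j|\le AL^2/L^{k+1}.
\]
On the above event, we have found integers $n_k$ with
\[
\sum_kn_k\le3n,\qquad\sum_k\dist\big(h|_{I_k},F_k(n_k)\big)\le18c_0 .
\]
Put $\mu_k=\sum_{t\in I_k}\sigma_t$. Call $k$ \emph{good} if
\[
\dist\big(h|_{I_k},F_k(\lfloor12n\mu_k\rfloor)\big)\le72c_0\mu_k .
\]
The blocks with $n_k>12n\mu_k$ have total $\mu$-mass at most $1/4$. So do those whose error exceeds $72c_0\mu_k$. Hence $\sum_k\mu_k\Prob[k\text{ is good}]\ge3/8$, and some fixed $k$ with $\mu_k>0$ is good with probability at least $3/8$.

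Restrict all sequences to this block and divide them by $\mu_k$, keeping the notation $h,b_t,\sigma_t$. Put
\[
T=L^{k+1},\qquad N'=\mu_kN,\qquad\nu=\lfloor12n\mu_k\rfloor,\qquad F=F_k(\nu)/\mu_k .
\]
The first two conditions in \eqref{eq:flat} now hold with $N'$ in place of $N$, and
\begin{equation}\label{eq:good}
\Prob[\dist(h,F)\le72c_0]\ge3/8 .
\end{equation}

Suppose $\nu=0$, so that $F=\{0\}$. We argue as in the necessity proof of \cite{KS23}. For $\sigma_t>0$ we have $\Prob[|h_t|\le\sigma_t/4]\le1/5$. Integrating $\|h\|_1$ over the event in \eqref{eq:good} gives $72c_0\ge\frac14(\frac38-\frac15)$, which is false. Thus $1\le\nu\le12n$ and
\begin{equation}\label{eq:Nprime}
\nu N/(12n)\le N'\le N .
\end{equation}
In particular, $N'\ge160$ when $C_0$ is large. The coefficients of the elements of $F$ are bounded by $A'/T$, where $A'=12nAL^2$.

\emph{Step 2: sampling the time axis.}
Put $U=\lceil64\nu A'N\rceil$ and $p=\min\{1,U/T\}$. If $p=1$, set $\Lambda=I_k$ and $\Delta=\emptyset$. Otherwise, let $\theta,\theta'$ be uniform on $[0,1)$, independent of each other and of $h$, and set
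\[
\Lambda=\{t\in I_k:\ (\theta t+\theta')\bmod1<p\},\qquad\Delta=\{t\in I_k:\ \sigma_t>p/N'\}.
\]
The events $\{t\in\Lambda\}$ are pairwise independent and have probability $p$. Also $|\Delta|\le N'/p$.

Define $\omega_t=1$ on $\Delta$ and $\omega_t=p^{-1}1_\Lambda(t)$ off $\Delta$, and put $\|y\|_\omega=\sum_t\omega_t|y_t|$. The weights are uncorrelated, with $\E\omega_t=1$ and $\sum_t\sigma_t^2\operatorname{Var}\omega_t\le1/N'$. Therefore
\[
\Sigma:=\sum_t\omega_t\sigma_t,\qquad Q:=\sum_t\omega_t\frac{b_tb_t^\top}{\sigma_t}
\]
satisfy $\E\Sigma=1$, $\operatorname{Var}\Sigma\le1/N'$ and
\[
\E\|Q\|_\HS^2\le\|\E Q\|\tr\E Q+1/N'\le2/N' .
\]
By the inequalities of Chebyshev and Markov, outside an event of probability $\frac1{40}+\frac1{20}+\frac1{20}=\frac18$ we have
\begin{equation}\label{eq:sample}
\tfrac12\le\Sigma\le\tfrac32,\qquad\|Q\|_\HS^2\le40/N',\qquad|\Lambda|\le20pT\le20U .
\end{equation}
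The mean of $\|y\|_\omega$ is $\|y\|_1$ for each fixed $y$, and $8\cdot72c_0<1/16$. So \eqref{eq:good} and Markov's inequality show that $\dist_\omega(h,F)\le1/16$ with joint probability at least $\frac38\cdot\frac78$. Since $\frac{21}{64}-\frac18>\frac15$, we can fix weights satisfying \eqref{eq:sample}, with $\theta$ irrational if $p<1$, such that
\begin{equation}\label{eq:near}
\Prob[\dist_\omega(h,F)\le1/16]\ge1/5 .
\end{equation}

\emph{Step 3: small balls.}
Let $\Pi$ be the spectral projection of $Q$ for the eigenvalues at most $4000/N'$. By \eqref{eq:sample}, $\tr Q(I-\Pi)\le1/100$. The Cauchy--Schwarz inequality gives
\[
\sum_t\omega_t\|(I-\Pi)b_t\|\le\big(\Sigma\,\tr Q(I-\Pi)\big)^{1/2}<1/8 .
\]
Thus $h^\Pi_t=\langle\Pi b_t,\xi\rangle$ satisfies $\E\|h^\Pi\|_\omega\ge\frac38\sqrt{2/\pi}>\frac14$. As a function of $\xi$, the seminorm $\|h^\Pi\|_\omega$ has squared Lipschitz constant at most $\Sigma\,\|Q\Pi\|\le6000/N'$. Moreover, $h-h^\Pi$ is independent of $h^\Pi$. By (F1), every fixed sequence $y$ satisfies
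\begin{equation}\label{eq:smallball}
\Prob[\|h-y\|_\omega\le1/8]\le\Prob[\|h^\Pi\|_\omega\le1/8]\le\exp(-10^{-6}N').
\end{equation}
For complex $y$, pass first to its real part.

\emph{Step 4: covering $F$.}
The part of an element of $F$ on $\Delta$ has seminorm at most $\nu A'|\Delta|/T\le1/64$. We approximate this part by zero. The total weight off $\Delta$ is at most $|\Lambda|/p\le20T$.

By (F3), each $t\in\Lambda$ has the form $t_0+i_1d_1+i_2d_2+i_3d_3$. Here $t_0$ and the $d_l$ are fixed nonnegative integers, and the $i_l=i_l(t)\ge0$ have sum at most $20U$. On $\Lambda$, each of the $\nu$ terms of an element of $F$ is therefore
\[
\beta a^t=(A'/T)\,z_0z_1^{i_1}z_2^{i_2}z_3^{i_3},\qquad z_0,\dots,z_3\in\overline\D .
\]
Moving each $z_l$ by at most $\rho$ within $\overline\D$ changes this value by at most $21UA'\rho/T$. Take $\rho=(13440\,\nu UA')^{-1}$ and round all $4\nu$ parameters to a $\rho$-net of $\overline\D$. The total change in $\|\cdot\|_\omega$ is at most $1/32$. Thus $F$ is covered by at most $(3/\rho)^{8\nu}$ balls of radius $1/16$.

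The numbers $\nu$, $A'$ and $U$ are bounded by fixed polynomials in $N$, so this count is at most $\exp(C_1\nu\log N)$, with $C_1$ independent of $C_0$. Combining \eqref{eq:Nprime}, \eqref{eq:near} and \eqref{eq:smallball} gives
\[
\frac15\le\exp\Big(\nu\Big(C_1\log N-10^{-6}\frac{N}{12n}\Big)\Big).
\]
Now $N/n=C_0\log2n$ and $\log N\le\log C_0+2\log2n$. The inequality fails for a sufficiently large universal $C_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

We extract a flat component from $K$ by a constrained version of Lewis's change of density \cite{Le78}. Fix $\varepsilon>e_n$, and put
\[
N_0=2C_0n\log4n,\qquad\lambda=\varepsilon/(c_0N_0).
\]
Write $K(s,t)=\langle\phi_s,\phi_t\rangle$. By dominated convergence, there is a finite-rank orthogonal projection $\Pi$ with $\sum_t\|(I-\Pi)\phi_t\|\le\varepsilon$. Minimize
\[
\sum_t\|Y\Pi\phi_t\|-\lambda\log|\det Y|
\]
over the invertible contractions $Y$ of the range of $\Pi$. The sublevel sets are compact, so a minimizer exists. By polar decomposition, we may take it symmetric and positive definite. Put
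\[
b_t=Y\Pi\phi_t,\qquad\Sigma=\sum_t\|b_t\|,\qquad Q=\sum_{b_t\ne0}\frac{b_tb_t^\top}{\|b_t\|}.
\]

For a unit vector $x$, replace $Y$ by $(I-sxx^\top)Y$. The derivative of the objective at $s=0$ is $\lambda-\langle Qx,x\rangle$. Small positive $s$ is always admissible, so $Q\preceq\lambda I$. If $x$ is an eigenvector of $Y$ with eigenvalue below one, small negative $s$ is admissible too, and then $\langle Qx,x\rangle=\lambda$. Consequently,
\begin{equation}\label{eq:rankY}
\lambda\rank(I-Y)\le\tr Q=\Sigma .
\end{equation}

Suppose that $\Sigma\ge\varepsilon/c_0$. Then the vectors $b_t/\Sigma$ satisfy \eqref{eq:flat} for order $2n$, with $N=\Sigma/\lambda\ge N_0$. By Lemma~\ref{lem:flat}, the centered Gaussian process with kernel $\langle b_s,b_t\rangle$ has expected distance at least $c_0\Sigma\ge\varepsilon$ from $\R_{2n}$. This kernel is $\preceq K$, which contradicts Lemma~\ref{lem:comp}.

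Hence $\Sigma<\varepsilon/c_0$. By \eqref{eq:rankY}, the kernel $K_1(s,t)=\langle(I-Y^2)\Pi\phi_s,\Pi\phi_t\rangle$ has rank at most $N_0$. The remainder is
\[
(K-K_1)(s,t)=\langle b_s,b_t\rangle+\langle(I-\Pi)\phi_s,(I-\Pi)\phi_t\rangle ,
\]
so $\M(K-K_1)\le(1+1/c_0)\varepsilon$. Let $\varepsilon$ decrease to $e_n$. \qed

\subsection{Proofs of Corollaries~\ref{cor:ct}, \ref{cor:examples} and~\ref{cor:lags}}

\emph{Corollary~\ref{cor:ct}.}
The map $t\mapsto\phi_t=g_t-m_t\in L^2(\Omega)$ is Bochner integrable. Integration over the cells $[j\delta,(j+1)\delta)$ is a contraction from $L^1$ to $\ell^1$, and it maps models of order $n$ to models of order $n$. Apply Theorem~\ref{thm:rank} and \eqref{eq:proj} to the resulting discrete-time process. If $\phi^\delta$ denotes the cellwise average of $\phi$, we obtain
\[
\M_{Cn\log2n}(K)\le Ce_n+\int_0^\infty\|\phi_t-\phi_t^\delta\|\,dt .
\]
The integral tends to zero with $\delta$. \qed

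\medskip
\emph{Corollary~\ref{cor:examples}.}
First, $K'\preceq K$ implies $\M_N(K')\le\M_N(K)$. Indeed, $K'$ has features $Y\phi_t$ for a contraction $Y$, and in \eqref{eq:proj} we may project onto the image under $Y$ of the range of $P$.

Now suppose that $\sum_jv_j(s)v_j(t)\preceq K$, where the $v_j$ have disjoint supports and nonincreasing norms $\|v_j\|_1$. For a projection $P$ of rank at most $N$, the $j$th column of $I-P$ has norm at least $1-P_{jj}$. Since $0\le P_{jj}\le1$ and $\sum_jP_{jj}\le N$,
\begin{equation}\label{eq:disjoint}
\M_N(K)\ge\sum_{j>N}\|v_j\|_1 .
\end{equation}
In part i), this and Theorem~\ref{thm:rank} give the lower bound. Truncation gives the upper bound.

In part ii), $g_t$ is a Brownian motion evaluated at $\alpha^t$. Split $[0,1]$ into $2N$ equal intervals. Their images under $t\mapsto\alpha^t$ have length at least $c_\alpha/N$. The midpoint displacements of the Brownian motion on these images are independent Gaussian components. They give $2N$ functions $v_j$ with disjoint supports and $\|v_j\|_1\ge c_\alpha N^{-3/2}$. Apply \eqref{eq:disjoint} and Corollary~\ref{cor:ct}. \qed

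\medskip
\emph{Corollary~\ref{cor:lags}.}
Take $L=16$, and map a sequence to its sums over the $J$ disjoint sets $I_{3j-1}\cup I_{3j}\cup I_{3j+1}$. This map is an $\ell^1$ contraction. By \eqref{eq:local}, it sends $\kappa_{a_j}$ to within $1/4$ of the $j$th unit vector. If a $J\times J$ matrix $X$ has rank at most $J/2$, then $\sum_{i,j}|(I-X)_{ij}|\ge\|I-X\|_*\ge J/2$. This proves i).

An element of the unit ball has the form $\langle\phi_t,x\rangle$ with $\|x\|\le1$. It lies within $\sum_t\|(I-P)\phi_t\|$ of the subspace of sequences $\langle P\phi_t,x'\rangle$. By i), $\M_{J/2}(K)\ge1/4$, and Theorem~\ref{thm:rank} gives ii). \qed

\subsection{Proof of Theorem~\ref{thm:poles}}

It suffices to obtain the error $(1+\eta)\varepsilon$ for each $\varepsilon>e_n$. By scaling, assume $\varepsilon=1$. Call a number \emph{polynomial} if it is at most $(2n/\eta)^C$ for a universal $C$.

\emph{Step 1: removing the large components.}
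By Theorem~\ref{thm:rank}, we may realize
\[
g=m+\sum_{j\le N_1}\xi_jv_j+y,\qquad N_1\le Cn\log2n .
\]
Here the $\xi_j$ are independent standard Gaussians, and $y\sim\GP(0,K_2)$ is independent of them, with $\M(K_2)\le C$. Lemma~\ref{lem:comp}, applied to $\xi_jv_j$ and to $m$, gives real sequences $u_j\in\R_{4n}$ and $u_0\in\R_{6n}$ with $\|v_j-u_j\|_1\le2$ and $\|m-u_0\|_1\le2$. The orders have doubled because we took real parts.

Let $\Pol_0$ collect their poles, with multiplicity, and put $h=g-u_0-\sum_j\xi_ju_j$. This is a Gaussian process whose mean $m'$ satisfies $\|m'\|_1\le2$. For $\Pol\supseteq\Pol_0$, we have $\dist(g,V_\Pol)=\dist(h,V_\Pol)$. The numbers
\[
n_1=n+|\Pol_0|,\qquad A_0=1+\sum_t(\E h_t^2)^{1/2}
\]
are polynomial, and $\E\dist(h,\R_{n_1})<1$.

\emph{Step 2: a grid of poles.}
For $0<\delta\le1$ and $i\ge1$, put $\rho_i=1-(1+\delta)^{-i}$. Place $M_i=\lceil1/(\delta(1-\rho_i))\rceil$ equally spaced points on the circle of radius $\rho_i$. Every $a\in\D$ has a grid point $b$ with
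\[
0\le|b|-|a|\le\delta(1-|b|),\qquad|a-b|\le5\delta(1-|b|).
\]
It follows that $\|\kappa_a-\kappa_b\|_1\le6\delta$.

For coefficients $x=(x_a)$ supported on the $i$th circle, the sequence $\hat x_t=\sum_ax_a(a/\rho_i)^t$ satisfies $\sum|\hat x_t|^2=M_i\|x\|_2^2$ over any $M_i$ consecutive times. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sieve}
\Big\|\sum_ax_a\kappa_a\Big\|_1^2\le\sum_t(1-\rho_i)\rho_i^t|\hat x_t|^2\le\frac{(1-\rho_i)M_i}{1-\rho_i^{M_i}}\|x\|_2^2\le\frac4\delta\|x\|_2^2 .
\end{equation}

Put $D=20A_0^2/\eta$. Since $\E\|h\|_1^2\le A_0^2$, we have $\E\big[\|h\|_11_{\{\|h\|_1>D\}}\big]\le\eta/20$. When $\|h\|_1>D$, set $\hat r=0$. Otherwise, take $r\in\R_{n_1}$ whose error is within $\eta/20$ of the best, so that $\|r\|_1\le2D+1$. Expand $r$ by Lemma~\ref{lem:atoms} with error $\eta/20$, and move the poles to the grid with a further error $\eta/20$. For suitable polynomial $A$ and $1/\delta$, this gives a sum $\hat r$ of at most $n_1$ terms $\gamma\kappa_a$, with $a$ on the grid and $|\gamma|\le A$. In both cases,
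\begin{equation}\label{eq:hat}
\|h-\hat r\|_1\le\dist(h,\R_{n_1})+\frac{3\eta}{20}+\|h\|_11_{\{\|h\|_1>D\}} .
\end{equation}

\emph{Step 3: fixing the time scales.}
Use blocks with $L=\lceil40n_1A/\eta\rceil$. Put
\[
\mu_k=\sum_{t\in I_k}(\E h_t^2)^{1/2},\qquad\mu_*=\frac{\eta^2}{1200\,n_1A_0},
\]
and call $k$ \emph{heavy} if $\mu_k\ge\mu_*$. The heavy indices are deterministic, and there are at most $A_0/\mu_*$ of them.

At most $3n_1$ indices $k\ge0$ are within distance one of the level of a pole of $\hat r$. Split these indices into maximal runs of consecutive integers. Delete from $\hat r$ all terms whose level lies in a run with no heavy index. Call the remaining sum $r^+$, and let $I^-$ be the union of the blocks in the deleted runs. By \eqref{eq:local}, the kept terms on $I^-$ and the deleted terms off $I^-$ have total norm at most $2n_1A/L\le\eta/20$. Therefore
\begin{equation}\label{eq:plus}
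\|h-r^+\|_1\le\|h-\hat r\|_1+\frac\eta{20}+\Big(3n_1\sum_{k\text{ not heavy}}\|h|_{I_k}\|_1^2\Big)^{1/2}.
\end{equation}
Since $\E\|h|_{I_k}\|_1^2\le\mu_k^2$, the last term has mean at most $(3n_1\mu_*A_0)^{1/2}=\eta/20$.

Every pole of $r^+$ has a level within $3n_1$ of a heavy index. Each level contains at most $1+2\delta^{-1}\log L$ grid circles. So these poles lie on a deterministic family of $H$ circles, with $H$ polynomial. Let $\mathcal G$ be the finite set of grid points on these circles.

Consider the compact set of $x\in\mathbb C^{\mathcal G}$ with at most $n_1$ nonzero entries, each of modulus at most $n_1A$. Choose in it a Borel measurable minimizer $x(h)$ of $\|h-\sum_ax_a\kappa_a\|_1$. By \eqref{eq:hat} and \eqref{eq:plus},
\begin{equation}\label{eq:sparse}
\E\Big\|h-\sum_{a\in\mathcal G}x_a(h)\kappa_a\Big\|_1\le1+\frac{3\eta}{10}.
\end{equation}

\emph{Step 4: removing the rare poles.}
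The size of $\mathcal G$ is not bounded in terms of $n$, and rarely used poles may carry most of the approximation. We first smooth the coefficients. The effect of hypercontractivity on rare events is familiar from \cite{KKL88}.

Put $\varrho=1-\eta/10$, form $h'$ as in (F2), and let $\bar x_a=\E[x_a(h')\mid h]$. Since $\E[h'\mid h]=\varrho h+(1-\varrho)m'$, Jensen's inequality and \eqref{eq:sparse} give
\begin{equation}\label{eq:smooth}
\E\Big\|\varrho h-\sum_a\bar x_a\kappa_a\Big\|_1\le1+\frac{3\eta}{10}+(1-\varrho)\|m'\|_1\le1+\frac\eta2 .
\end{equation}
Let $p_a=\Prob[x_a(h)\ne0]$, so that $\sum_ap_a\le n_1$. We have $2/(1+\varrho^2)\ge1+\eta/10$, and hence (F2) yields
\[
\E|\bar x_a|^2\le(n_1A)^2p_a^{1+\eta/10}.
\]
Apply \eqref{eq:sieve} on each of the $H$ circles and then the Cauchy--Schwarz inequality. For $p\in(0,1)$, we obtain
\[
\E\Big\|\sum_{a:\,p_a<p}\bar x_a\kappa_a\Big\|_1\le2(H/\delta)^{1/2}n_1^{3/2}A\,p^{\eta/20}.
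\]
This is at most $\eta/10$ for some $p\ge(2n/\eta)^{-C/\eta}$.

Let $\Pol$ consist of $\Pol_0$, the at most $n_1/p$ points with $p_a\ge p$, and all their conjugates. Then $|\Pol|\le(2n/\eta)^{C'/\eta}$ for a universal $C'$. By \eqref{eq:smooth},
\[
\E\dist(g,V_\Pol)=\E\dist(h,V_\Pol)\le\frac{1+3\eta/5}{1-\eta/10}\le1+\eta .
\]
This completes the proof. \qed

\subsection{Proofs of Theorem~\ref{thm:hankel} and Corollary~\ref{cor:rates}}

\emph{Part i).}
Let $(x_j)$ be an orthonormal eigenbasis of $W$. The nuclear norm is at most the sum of the column norms in this basis, and $\E\|\Gamma_gx_j\|\le\langle Wx_j,x_j\rangle^{1/2}$. Removing the $n$ leading columns gives
\begin{equation}\label{eq:easy}
\E\sum_{j>n}s_j(\Gamma_g)\le\sum_{j>n}w_j .
\end{equation}
The first inequality follows by taking $n=\#\{j:w_j>\tau\}$.

For the second, assume that its right side is finite. Then $\Gamma_g$ is almost surely Hilbert--Schmidt, and $\E\|\Gamma_g\|_\HS^2<\infty$ by Fernique's theorem \cite{Bo98}. Define
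\[
\Phi(X)=\sum_j\min\{s_j(X)^2,1\}=\min_{X'}\big(\rank X'+\|X-X'\|_\HS^2\big).
\]
The second formula shows that
\begin{equation}\label{eq:subadd}
\Phi\big((X+Y)/\sqrt2\big)\le\Phi(X)+\Phi(Y),\qquad\Phi(X+Y)\le2\Phi(X)+2\Phi(Y).
\end{equation}
Let $g^\circ=g-m$ and $W_0=\E\,\Gamma_{g^\circ}^*\Gamma_{g^\circ}$. With an independent copy $\tilde g^\circ$, put
\[
X=(\Gamma_{g^\circ}+i\Gamma_{\tilde g^\circ})/\sqrt2=\sum_k\zeta_kA_k .
\]
Here the $\zeta_k$ are independent standard complex Gaussians, and the $A_k$ are deterministic Hankel operators with $\sum_kA_k^*A_k=W_0$.

Set $G=(I+X^*X)^{-1}$. Since $X^\top=X$, we have $I-XGX^*=(I+XX^*)^{-1}=\overline G$. The Wirtinger derivative of $XG$ with respect to $\zeta_k$ is
\[
A_kG-XGX^*A_kG=\overline GA_kG .
\]
Apply the Gaussian identity $\E\,\bar\zeta_kF=\E\,\partial F/\partial\zeta_k$ to $F=\tr(A_k^*XG)$, which is bounded and has bounded derivatives. The series for $X$ converges in mean square in the Hilbert--Schmidt norm, so summing over $k$ gives
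\begin{equation}\label{eq:ibp}
\E\sum_k\tr(A_k^*\overline GA_kG)=\E\tr(X^*XG)\le\E\Phi(X).
\end{equation}

Fix a realization, and let $\nu=\#\{j:s_j(X)>1\}\le\Phi(X)$. By (F4), there is an isometry $U=B(S)$ with $\deg B\le\nu$ and $\|XU\|\le1$. Thus $\|G^{-1/2}U\|^2\le2$, which means $G\succeq UU^*/2$. The Hankel structure gives $U^\top A_k=A_kU$. Since the range of $U^2$ has codimension at most $2\nu$,
\[
4\sum_k\tr(A_k^*\overline GA_kG)\ge\sum_k\|A_kU^2\|_\HS^2\ge\sum_{j>2\nu}s_j(W_0)\ge\Phi(W_0^{1/2})-2\nu .
\]
Taking expectations and using \eqref{eq:ibp}, we get $\Phi(W_0^{1/2})\le6\,\E\Phi(X)$.

The process $g^\circ$ has the law of $(g-\tilde g)/\sqrt2$, where $\tilde g$ is an independent copy of $g$. By \eqref{eq:subadd},
\[
\E\Phi(\Gamma_{g^\circ})\le2\E\Phi(\Gamma_g),\qquad\E\Phi(X)\le4\E\Phi(\Gamma_g),\qquad\Phi(\Gamma_m)\le6\E\Phi(\Gamma_g).
\]
Stacking $\Gamma_m$ and $W_0^{1/2}$ gives an operator with Gramian $W$. Therefore
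\[
\Phi(W^{1/2})\le\Phi(\Gamma_m)+\Phi(W_0^{1/2})\le30\,\E\Phi(\Gamma_g).
\]
Apply this to $g/u$ and integrate over $0<u<\tau$. The claim follows from
\[
\min\{s,\tau\}\le\int_0^\tau\min\{s^2/u^2,1\}\,du\le2\min\{s,\tau\}.
\]

\emph{Part ii).}
By \eqref{eq:norms}, $\E s_{j+1}(\Gamma_g)\le e_j$, which gives the second inequality. For the first, let $\varepsilon>\E\sum_{j>n}s_j(\Gamma_g)$, $\tau=\varepsilon/n$ and $N=120n$. Part i) gives $\sum_j\min\{w_j,\tau\}\le120\varepsilon=N\tau$, and hence
\begin{equation}\label{eq:w}
w_{120n+1}\le\varepsilon/n .
\end{equation}

Regard $(g_t)$ as a sequence in its closed complex span in $L^2(\Omega)$. Its Hankel operator $\Gamma$ satisfies $\Gamma^*\Gamma=W$. By (F4), there is a Hankel operator $\Gamma'=(r_{i+j})$ of rank at most $N$ with $\|\Gamma-\Gamma'\|\le\tau$. Also $s_{N+j}(\Gamma-\Gamma')\le w_j$. Thus $\|\Gamma-\Gamma'\|_*\le N\tau+120\varepsilon=240\varepsilon$, and \eqref{eq:norms} gives
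\[
\E\|g-r\|_1\le\sum_t\big(\E|g_t-r_t|^2\big)^{1/2}\le480\varepsilon .
\]
The kernel of $\Gamma'$ contains the coefficient sequence of a deterministic polynomial $\prod_{a\in\Pol}(z-a)$, with $\Pol\subset\D$ and $|\Pol|\le N$. Hence $r\in V_\Pol$ almost surely. Adding the conjugate poles proves ii). \qed

\medskip
\emph{Corollary~\ref{cor:rates}.}
We have $e_n\le f_n$. Decay of $(e_n)$ implies decay of $(w_n)$ by \eqref{eq:w} and the second inequality in ii). Decay of $(w_n)$ implies decay of $(f_n)$ by \eqref{eq:easy} and the first inequality in ii). \qed

\begin{thebibliography}{99}\small

\bibitem{PD10} G.~Pillonetto and G.~De~Nicolao, ``A new kernel-based approach for linear system identification,'' \emph{Automatica}, vol.~46, pp.~81--93, 2010.

\bibitem{Survey14} G.~Pillonetto, F.~Dinuzzo, T.~Chen, G.~De~Nicolao, and L.~Ljung, ``Kernel methods in system identification, machine learning and function estimation: A survey,'' \emph{Automatica}, vol.~50, pp.~657--682, 2014.

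\bibitem{CP19} A.~Chiuso and G.~Pillonetto, ``System identification: A machine learning perspective,'' \emph{Annual Review of Control, Robotics, and Autonomous Systems}, vol.~2, pp.~281--304, 2019.

\bibitem{KS23} M.~Khosravi and R.~S. Smith, ``Diagonally square root integrable kernels in system identification,'' arXiv:2302.12929, 2023.

\bibitem{PB26} G.~Pillonetto and M.~Bisiacco, ``Stability-compatible kernels: beyond Gaussianity for impulse response estimation,'' arXiv:2611.24272, 2026.

\bibitem{PCP17} G.~Prando, A.~Chiuso, and G.~Pillonetto, ``Maximum entropy vector kernels for MIMO system identification,'' \emph{Automatica}, vol.~79, pp.~326--339, 2017.

\bibitem{DPT18} M.~A.~H. Darwish, G.~Pillonetto, and R.~T\'oth, ``The quest for the right kernel in Bayesian impulse response identification: The use of OBFs,'' \emph{Automatica}, vol.~87, pp.~318--329, 2018.

\bibitem{HVW05} P.~S.~C. Heuberger, P.~M.~J. Van den Hof, and B.~Wahlberg, Eds., \emph{Modelling and Identification with Rational Orthogonal Basis Functions}. Springer, 2005.

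\bibitem{KYIPS20} M.~Khosravi, M.~Yin, A.~Iannelli, A.~Parsi, and R.~S. Smith, ``Low-complexity identification by sparse hyperparameter estimation,'' \emph{IFAC-PapersOnLine}, vol.~53, no.~2, pp.~412--417, 2020.

\bibitem{GCP88} K.~Glover, R.~F. Curtain, and J.~R. Partington, ``Realisation and approximation of linear infinite-dimensional systems with error bounds,'' \emph{SIAM Journal on Control and Optimization}, vol.~26, pp.~863--898, 1988.

\bibitem{BCQ15} L.~Baratchart, S.~Chevillard, and T.~Qian, ``Minimax principle and lower bounds in $H^2$-rational approximation,'' arXiv:1501.01161, 2015.

\bibitem{CD97} A.~Cohen and J.-P. d'Ales, ``Nonlinear approximation of random functions,'' \emph{SIAM Journal on Applied Mathematics}, vol.~57, pp.~518--540, 1997.

\bibitem{CMR07} J.~Creutzig, T.~M\"uller-Gronbach, and K.~Ritter, ``Free-knot spline approximation of stochastic processes,'' \emph{Journal of Complexity}, vol.~23, pp.~867--889, 2007.

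\bibitem{BBK25} Y.~Belov, A.~Borichev, and A.~Kuznetsov, ``Exponential approximation and meromorphic interpolation,'' arXiv:2412.20224.

\bibitem{Fl62} H.~Flanders, ``On spaces of linear transformations with bounded rank,'' \emph{Journal of the London Mathematical Society}, vol.~37, pp.~10--16, 1962.

\bibitem{LPP91} F.~Lust-Piquard and G.~Pisier, ``Non commutative Khintchine and Paley inequalities,'' \emph{Arkiv f\"or Matematik}, vol.~29, pp.~241--260, 1991.

\bibitem{PR17} G.~Pisier and \'E.~Ricard, ``The non-commutative Khintchine inequalities for $0<p<1$,'' \emph{Journal of the Institute of Mathematics of Jussieu}, vol.~16, pp.~1103--1123, 2017.

\bibitem{Bo98} V.~I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem{Ne73} E.~Nelson, ``The free Markoff field,'' \emph{Journal of Functional Analysis}, vol.~12, pp.~211--227, 1973.

\bibitem{Sl67} N.~B. Slater, ``Gaps and steps for the sequence $n\theta$ mod 1,'' \emph{Proceedings of the Cambridge Philosophical Society}, vol.~63, pp.~1115--1123, 1967.

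\bibitem{Pe03} V.~V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.

\bibitem{Cr94} R.~B. Crofoot, ``Multipliers between invariant subspaces of the backward shift,'' \emph{Pacific Journal of Mathematics}, vol.~166, pp.~225--246, 1994.

\bibitem{Le78} D.~R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Mathematica}, vol.~63, pp.~207--212, 1978.

\bibitem{KKL88} J.~Kahn, G.~Kalai, and N.~Linial, ``The influence of variables on Boolean functions,'' in \emph{Symposium on Foundations of Computer Science}, 1988, pp.~68--80.

\end{thebibliography}
\end{document}
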